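# Censored regression under informative censoring of finite rank, with applications to reserving

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the joint distribution of a duration, a claim amount and covariates when the censoring time is recorded for every individual but is not independent of them. The dependence is assumed to have finite rank $K$, as happens when a portfolio consists of $K$ hidden risk classes whose proportions change over time. The classes, the proportions and $K$ are unknown, and no parametric form is assumed. We give sharp conditions for identification, and construct tuning-free substitutes for the Kaplan-Meier weights that are consistent whenever these conditions hold. For overlapping classes we determine the minimax risk up to constants, and show that the weights attain it adaptively around smooth laws. The rate is $n^{-1/2}$, $(\log n/n)^{1/2}$ or a slower power of $n$, depending on what tells the classes apart. For a generic smooth portfolio with $K\ge2$ classes, the optimal error for the total reserve is of order $n^{1-1/(2K)}$.

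**MSC subject classifications:** Primary 62N01, 62N02, 62C20; secondary 62G08, 62P05.

**Keywords and phrases:** Dependent censoring, latent classes, minimax rate, regression tree, claim reserving.

## Introduction

In an insurance database, a claim is censored by the time elapsed between its opening and the extraction of the data. Assuming independent censoring therefore amounts to assuming that the portfolio has never changed. Lopez, Milhaud and Thérond (2016) built regression trees on Kaplan-Meier weights in order to find risk classes and compute reserves. They pointed out, in their Section 5.2, that independence fails if the covariates depend on the issue date. The difficulty is inherent in their objective: if risk classes exist and their proportions move, censoring is informative. If the recorded covariates do not determine the classes, conditioning on them does not remove the problem.

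This paper shows that the bias can be removed without observing or modeling the classes, and determines the statistical price of doing so. We use one feature of such data: the censoring time is known for settled claims too. We replace independence, which says that the joint law of the censoring time and the claim has rank one, by the assumption that this rank is finite.

Dependent censoring cannot be corrected without some restriction (Tsiatis (1975)). The usual restrictions are a known copula (Zheng and Klein (1995)) or a parametric one (Czado and Van Keilegom (2023)). A parametric copula is also the classical approach to semi-competing risks, where the data have the same structure as ours (Fine, Jiang and Chappell (2001)). Tedesco (2026) treats an unknown Archimedean copula with the help of an excluded covariate. Ying (2024) allows latent factors, but needs two families of proxy covariates. Under conditional independence given the covariates, one can smooth the Kaplan-Meier estimator (Ausset, Clémençon and Portier (2022)), at the cost of a curse of dimensionality (Robins and Ritov (1997)). Our method needs no copula, no covariate and no bandwidth.

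Several of its ingredients come from elsewhere. Uniqueness of minimal rank extensions of a kernel given on a triangle was studied by Kaashoek and Woerdeman (1988), and our identification conditions are of their type. Estimation on a triangle in rank one is the subject of Lee et al. (2015). Reproducing one group by a combination of others is the synthetic control idea of Abadie, Diamond and Hainmueller (2010); see Arkhangelsky et al. (2021) for ridge penalties and Shi et al. (2022) for a justification by mixtures.

The closest statistical results concern low-rank panels with staggered adoption (Yan and Wainwright (2024), Bordino, Berrett and Klopp (2026)). They assume that the factors stay well conditioned on the observed sub-blocks. Under continuous censoring with $K\ge2$, this fails for every smooth evolution of the portfolio, because the oldest cohorts have almost the same composition. The degeneracy determines the rates. Our contribution is to quantify it, to prove matching lower bounds, and to adapt to it without knowing $K$.

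Section 1 describes the observations and the model, and Section 2 defines the weights. Their consistency and optimality are studied in Section 3. Section 4 gives the consequences for trees and reserves. The longer proofs are in the appendices.

## 1. Observations and dependence model

We describe the data in Section 1.1, the censoring model in Section 1.2, and the identification conditions in Section 1.3.

### 1.1. Censored observations with known follow-up

A claim is a vector $Z=(M,T,X)$, with an amount $M\in\mathbb R$, a duration $T>0$ and covariates $X\in\mathbb R^d$. Either $M$ or $X$ may be absent. The unit of time is the age of the portfolio, so the censoring time $C$ lies in $(0,1)$. We observe $n\ge4$ independent copies of
$$(C,\ X,\ Y=\min(T,C),\ \delta=\mathbf 1_{T\le C},\ N=\delta M).$$
Nothing is seen after age 1, so we set $T=\infty$ and $M=0$ when $T>1$.

Let $\mathcal F_t$ be the $\sigma$-field generated by $X$, $T\mathbf 1_{T\le t}$ and $M\mathbf 1_{T\le t}$. Given $C=c$, the observation generates $\mathcal F_c$. We write $\mathbb P$ for the law of $(C,Z)$, $\mathbb P_n$ for the corresponding empirical measure, and $P$ for the law of $Z$.

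The target is $P\psi=\int\psi\,dP$, for functions $\psi$ that vanish when $T$ exceeds a horizon $\tau\in(0,1]$. The value $\tau=1$ means that no truncation is made within the observation window.

### 1.2. Censoring of finite rank

**Assumption 1.** *There are probability measures $P_1,\dots,P_K$ and a measurable function $a:(0,1)\to\mathbb R^K$ such that*
$$\mathbb P(Z\in\cdot\mid C=c)=\sum_{k=1}^Ka_k(c)P_k.$$
*For some $B\ge1$, we have $|a|\le B$, the variable $C$ has a density $g\le B$, and under each $P_k$ the law of $T$ on $(0,1]$ has a density bounded by $B$.*

Thus $P=\sum_k\bar a_kP_k$, where $\bar a=E[a(C)]$. Independence of $C$ and $Z$ is the case $K=1$. The representation also holds in the following situations.

1. $C$ and $Z$ are independent given a hidden class with $K$ values.
2. The law of $C$ given $Z$ depends only on the cell containing $X$ in an unknown measurable partition with $K$ cells.
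3. $C$ and $(M,T)$ are independent given $X$, and the law of $(M,T)$ given $X$ is constant on the $K$ leaves of an unknown tree. The dependence of $C$ on $X$ is then arbitrary, and we take $Z=(M,T)$.

### 1.3. Identification conditions

**Assumption 2.** *For every $t\in(0,1)$:*

1. *the restrictions of $P_1,\dots,P_K$ to $\mathcal F_t$ are linearly independent;*
2. *the matrix $\mathbf A(t)=E[a(C)a(C)^\top\mathbf 1_{C>t}]$ is invertible.*

The first condition says that the composition of a young cohort leaves a trace in its short history. The second says that the old cohorts vary enough to reveal the late behavior of each class.

The matrix $\mathbf A(t)$ plays the role of the survival function of the censoring. For bounded $\psi$ and $\tau<1$, integrating first over $C$ gives
$$E\big[\delta\,a(C)^\top\mathbf A(T)^{-1}\bar a\ \psi(Z)\big]=P\psi.\tag{1.1}$$
For $K=1$ this is the identity behind the weights of Stute (1993). For $K\ge2$ two difficulties appear. The vector $\bar a$ involves cohorts that have hardly been observed, and $\mathbf A(t)$ may be nearly singular as $t\to1$.

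**Remark 1.1.** Given $K$, Assumption 2 is a property of the law of the observations, by Lemma 1 below. That the rank does not increase in the unobserved region $\{T>C\}$ cannot be checked. The same is true of independence.

## 2. Adapting the weights to informative censoring

We estimate weights with the property (1.1) without estimating $a$, the $P_k$ or $K$. Section 2.1 introduces the statistics that we use, and Section 2.2 gives the algorithm.

### 2.1. Summaries at each scale

For $j\ge1$, let
$$t_j=1-2^{-j},\qquad I_j=[2^{-j},2^{-j+1}),\qquad D_j=(t_{j-1},t_j],\qquad \varepsilon_j=(2^j/n)^{1/2}.$$
The $I_j$ are cohorts and the $D_j$ are ranges of durations.

Put $\iota(t)=\mathbf 1_{[t,1]}\in L^2[0,1]$ for $t\le1$, and $\iota(t)=0$ for $t>1$. For a vector $w$, let $\Phi(w)=\mathbf 1_{w\le\,\cdot}$, viewed in $L^2$ of the standard Gaussian measure. Define the Hilbert-valued variables
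$$u_j=2^{j/2}\iota\big(2^j(1-C)\big),\qquad h_j=\Big(\Phi(X),\ 2^{j/2}\iota(2^jT)\otimes\Phi(M,X)\Big).$$
The variable $u_j$ vanishes unless $C>t_j$, and $h_j$ is $\mathcal F_{2^{-j}}$-measurable. Define vectors $y_j$ and operators $\Gamma_{jl}$ by
$$y_j=E[h_j\mathbf 1_{C\in I_j}],\qquad \Gamma_{jl}\,x=E[h_j\langle u_l,x\rangle].$$
Their empirical versions $\hat y_j$ and $\hat\Gamma_{jl}$ can be computed from the data, since $h_j$ is needed only when $C\ge2^{-j}$.

For $v\in\mathbb R^K$, let $H_jv=\sum_kv_kP_kh_j$ and $U_lv=E[(v\cdot a(C))u_l]$. Let $\alpha_j=E[a(C)\mathbf 1_{C\in I_j}]$.

**Lemma 1.** *Under Assumption 1, $\Gamma_{jl}=H_jU_l^*$ and $y_j=H_j\alpha_j$. The map $H_j$ is injective if and only if the $P_k$ are linearly independent on $\mathcal F_{2^{-j}}$. The map $U_l$ is injective if and only if $\mathbf A(t_l)$ is invertible. Hence Assumption 2 holds if and only if all the $\Gamma_{jl}$ have rank $K$.*

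*Proof.* The two formulas follow by conditioning on $C$. Up to scaling, the components of $H_jv$ are two distribution functions of the signed measure $\sum v_kP_k$: that of its $X$-marginal, and that of its restriction to $\{T\le2^{-j}\}$. They are right-continuous and $T$ has no finite atom. So they vanish almost everywhere exactly when the measure vanishes on $\mathcal F_{2^{-j}}$. Similarly, $U_lv$ is a rescaled primitive of $g\,(v\cdot a)$ on $(t_l,1)$. □

### 2.2. Computing the weights

Let $J=\lfloor\log_4n\rfloor$.

**Step 1: reproduce each cohort from the claims with $C>1/2$.** For $j\le J$, compute
$$\hat\lambda_j=\arg\min_\lambda\big\{\|\hat y_j-\hat\Gamma_{j1}\lambda\|^2+\varepsilon_j^2\|\lambda\|^2\big\}.$$
Set $\hat\lambda=\sum_{j\le J}\hat\lambda_j$ and $\hat z=\hat\Gamma_{11}\hat\lambda$. This estimates $z=Ph_1=H_1\bar a$.

**Step 2: reproduce the portfolio from the claims with $C>t_j$.** For $j\le J$, compute
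$$\hat\mu_j=\arg\min_\mu\big\{\|\hat z-\hat\Gamma_{1j}\mu\|^2+\varepsilon_j^2\|\mu\|^2\big\}.$$

**Step 3: weight the settled claims.** Set
$$W_i=\frac{\delta_i}n\sum_{j\le J}\langle\hat\mu_j,u_j(C_i)\rangle\mathbf 1_{Y_i\in D_j},\qquad \hat P\psi=\sum_{i=1}^nW_i\,\psi(N_i,Y_i,X_i).$$

If $T\in D_j$ and $u_j\neq0$, then $\delta=1$. Therefore
$$\hat P\psi=\sum_{j\le J}\big\langle\hat\mu_j,\ \mathbb P_n(u_j\psi\mathbf 1_{T\in D_j})\big\rangle.\tag{2.1}$$

**Remark 2.1.** Inner products between values of $\iota$, or of $\Phi$, are explicit. Each minimization is thus a linear system of size at most $n$. The weights do not depend on $\psi$, $\tau$, $K$ or $B$. They can be negative.

## 3. Consistency and optimality of the weighted estimator

The analysis has three stages.

1. Theorem 1 bounds the deviations of $\hat P$ under Assumption 1 alone.
2. Theorem 2 determines the minimax risk, and shows that Assumption 2 cannot be dropped.
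3. Theorem 3 computes both for smooth laws, where they agree.

All rates are expressed through one functional. For a nonincreasing sequence $x=(x_j)_{j\ge1}$ of nonnegative numbers, let
$$\rho_n(x;\tau)^2=\sum_{j:\,t_{j-1}<\tau}4^{-j}\min\Big(1,\frac{2^j}{n\,x_j^2}\Big),\qquad\rho_n(x)=\rho_n(x;1).$$

### 3.1. A bound on the deviations

We call a class $\Psi$ of functions of $Z$ *admissible* if it has the following properties. It is pointwise measurable, its members are bounded by 1 and vanish on $\{T>\tau\}$, and its $L^2$ covering numbers at radius $\epsilon\le1$ are at most $(A_0/\epsilon)^{w_0}$ under every probability measure. An example is
$$\Psi_\tau=\{\mathbf 1_{M\le m,\,T\le t,\,X\le x}:\ t\le\tau\},$$
where $m$ and $x$ may be infinite. Put $\Delta_n=\sup_{\psi\in\Psi}|\hat P\psi-P\psi|$.

Write $\mathrm{sv}_K$ for the $K$-th largest singular value, and set
$$\sigma_j=\min_{l\le j}\mathrm{sv}_K(\Gamma_{l1}),\qquad s_j=\min_{l\le j}\mathrm{sv}_K(\Gamma_{1l}),\qquad\gamma=\sigma_1=s_1.$$

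**Theorem 1.** *Let Assumption 1 hold with $\gamma>0$, and let $\Psi$ be admissible. For all $p\ge1$ and $n\ge4$,*
$$(E\Delta_n^p)^{1/p}\le L\,\gamma^{-2}\{\rho_n(\sigma)+\rho_n(s;\tau)\},$$
*where $L$ depends only on $p$, $K$, $B$, $A_0$ and $w_0$.*

*Sketch of the proof.* Each scale contributes a sampling error, a shrinkage bias, and an error from estimating the operator. The sampling errors concern disjoint sets of claims, so they add in square. The biases add linearly, but their sum is controlled because the signal-to-noise ratio decreases geometrically in $j$. The operator error is smaller than $\varepsilon_j$ by a factor $2^{-j/2}$, which is summable. This last fact makes rank selection and sample splitting unnecessary. The complete proof is in Appendix A. □

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

1. *$E\Delta_n\to0$ for every $\tau\le1$.*
2. *If $\tau<1$ and the $X$-marginals of the $P_k$ are linearly independent, then $E\Delta_n^2=O(1/n)$.*
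3. *Let another law generate the same distribution of the observations. If it satisfies Assumption 1 with the same $K$, or Assumptions 1 and 2 with any $K$, then it has the same $P$.*

*Proof.* By Lemma 1 all $\sigma_j$ and $s_j$ are positive, so point 1 follows by dominated convergence. In point 2, the first component of $H_j$ is injective and does not depend on $j$. Hence $\inf_j\sigma_j>0$, while $\rho_n(s;\tau)$ has finitely many terms. In point 3, the other law satisfies Assumption 2 in both cases, by Lemma 1. So $\hat P$ converges to both targets on $\{T\le1\}$, and the law of $X$ is observed. □

Point 2 includes independent censoring. It also applies to the second situation of Section 1.2. There it gives the parametric rate in any dimension, with no regularity of the partition or of the regression function. The constant depends on the law.

The size of the error can be read from the data. Compute $\hat\sigma_j$, $\hat s_j$ and $\hat\gamma$ from the $\hat\Gamma_{jl}$ for $j\le J$, and set $\hat\sigma_j=\hat s_j=0$ for $j>J$.

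**Proposition 1.** *For $\alpha\in(0,1)$ there is a constant $L_\alpha$, depending only on $\alpha,K,B,A_0,w_0$, with the following property. Let*
$$\hat r_n=L_\alpha\hat\gamma^{-2}\{\rho_n(\hat\sigma)+\rho_n(\hat s;\tau)\}$$
*if $\hat\gamma>L_\alpha n^{-1/2}$, and $\hat r_n=\infty$ otherwise. Then $\Delta_n\le\hat r_n$ with probability at least $1-\alpha$ under every law satisfying Assumption 1. If $\gamma>0$, then $\hat r_n=O_{\mathbb P}(\rho_n(\sigma)+\rho_n(s;\tau))$.*

Assumption 2 is not needed here. The proof is in Appendix B.2.

### 3.2. The minimax risk

For lower bounds we need the classes to overlap. Given a probability measure $\nu$ on $\mathbb R^{1+d}$, let $Q$ be the following law of $Z$. The duration is uniform on $(0,1]$ with probability $1/2$, and infinite otherwise. Independently, $(M,X)$ is drawn from $\nu$, and $M$ is then reset to 0 if $T=\infty$.

**Assumption 3.** *We have $K\ge2$. For some $\nu$ and $\kappa\in(0,1)$, each $P_k$ has a density $f_k\in[\kappa,1/\kappa]$ with respect to $Q$, and $a_k\ge\kappa$, $g\ge\kappa$. The restrictions of the $P_k$ to $\{T\le\tau\}$ are linearly independent.*

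Fix such a law $\mathbb P$. Let $\mathcal N$ be the set of laws $\mathbb P'$ that satisfy Assumption 1 with constants $K$ and $2B$, and that agree with $\mathbb P$ on the events of $\sigma(C)\vee\mathcal F_{1/2}$ contained in $\{C\ge1/2\}$. All these laws have the same operators $\Gamma_{jl}$, so Theorem 1 holds uniformly on $\mathcal N$. Define
$$\mathfrak M_n=\inf_{\tilde P}\ \sup_{\mathbb P'\in\mathcal N}E'\sup_{\psi\in\Psi_\tau}|\tilde P\psi-P'\psi|,$$
where the infimum is over all estimators, including those that know $\mathbb P$.

Write $f=(f_1,\dots,f_K)^\top$, $f^{[j]}=Q[f\mid\mathcal F_{2^{-j}}]$ and $\mathbf F_j=Q[f^{[j]}f^{[j]\top}]$. Let $\bar\sigma_j^2$ and $\bar s_j^2$ be the smallest eigenvalues of $\mathbf F_j$ and of $\mathbf A(t_j)$. Both sequences are nonincreasing. From now on, $\lesssim$ and $\asymp$ hide constants that may depend on $\mathbb P$ and $\tau$, but not on $n$ or $j$.

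**Theorem 2.** *Let Assumptions 1 and 3 hold. If Assumption 2 holds, then*
$$\mathfrak M_n\asymp\rho_n(\bar\sigma)+\mathbf 1_{\tau=1}\,\rho_n(\bar s).$$
*For $\tau=1$, the lower bound of order $\rho_n(\bar s)$ already holds for any single $\psi$ that takes values in $[\kappa,1]$ on $\{T\le1\}$ and vanishes elsewhere.*

*If Assumption 2 fails, then two laws in $\mathcal N$ have different marginals $P$ and generate the same distribution of the observations.*

The proof is in Appendix B.3. The upper bound uses a version of the algorithm that knows $\mathbb P$. We now show that this knowledge is unnecessary for smooth laws.

### 3.3. Explicit rates and adaptation

View $t\mapsto f(t)$ as a curve in $L^2(\nu)^K$, and let $f^X=Q[f\mid X]$.

**Assumption 4.** *The functions $a$ and $g$ are infinitely differentiable up to $c=1$ on a left neighborhood of this point. The curve $f$ is infinitely differentiable up to $t=0$ on a right neighborhood of this point. The following two orders are finite.*

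- *$q$ is the smallest integer such that $a(1),a'(1),\dots,a^{(q)}(1)$ span $\mathbb R^K$.*
- *$r=-1/2$ if the components of $f^X$ are linearly independent. Otherwise, $r$ is the smallest integer such that $v\cdot f^X=0$ and $v\cdot f^{(i)}(0)=0$ for $0\le i\le r$ together imply $v=0$.*

Note that $q\ge K-1$. Define $e_n(\cdot)$ by Table 1.

**Table 1.** *The rate associated with each order.*

| Order | $e_n(r)$ | What separates the classes in a young cohort |
|---|---|---|
| $r=-1/2$ | $n^{-1/2}$ | the covariates |
| $r=0$ | $(\log n/n)^{1/2}$ | these, and the frequency and amounts of the earliest settlements |
| $r\ge1$ | $n^{-1/(2r+2)}$ | these, and their first $r$ derivatives in age |

**Theorem 3.** *Under Assumptions 1, 3 and 4, Assumption 2 holds, and the estimator of Section 2.2 satisfies*
$$\sup_{\mathbb P'\in\mathcal N}E'\sup_{\psi\in\Psi_\tau}|\hat P\psi-P'\psi|\ \asymp\ \mathfrak M_n\ \asymp\ e_n(r)+\mathbf 1_{\tau=1}\,e_n(q).$$
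*The upper bound holds for every admissible class.*

The proof is in Appendix B.4. The estimator uses none of $K$, $r$ and $q$. Smoothness is assumed only of the reference law $\mathbb P$, and not of the other laws in $\mathcal N$.

**Remark 3.1.** The simulations of Lopez, Milhaud and Thérond (2016) use four exponential classes. Let their proportions drift, with $q=3$, and suppose that only durations and censoring times are recorded. A Vandermonde determinant gives $r=2$. The optimal rate is then $n^{-1/6}$ for $\tau<1$ and $n^{-1/8}$ for $\tau=1$. If amounts are also recorded, and their four laws at age 0 are linearly independent, the first rate becomes $(\log n/n)^{1/2}$. Amounts can thus improve the rate for the duration itself.

## 4. Applications to trees and reserves

Here $0\le M\le1$, and $\mathcal T$ ranges over the rectangles of $(0,\tau]\times\mathbb R^d$. We write $\mathbf 1_{\mathcal T}$ for $\mathbf 1_{(T,X)\in\mathcal T}$. Let $\phi(m,\zeta)$ be a loss bounded by 1 and uniformly Lipschitz in $\zeta\in[0,1]$. We take for $\Psi$ the admissible class formed by the functions $\mathbf 1_{\mathcal T}$, $M\mathbf 1_{\mathcal T}$ and $\phi(M,\zeta)\mathbf 1_{\mathcal T}$.

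### 4.1. Leaf values and pruning

Let $m_{\mathcal T}$ be the mean of $M$ on $\mathcal T$ under $P$. Let $\hat m_{\mathcal T}$ be $\hat P(M\mathbf 1_{\mathcal T})/\hat P\mathbf 1_{\mathcal T}$ projected on $[0,1]$, or 0 if the denominator is not positive. Define the risk $\mathcal L(\pi)=P[\phi(M,\pi(T,X))\mathbf 1_{T\le\tau}]$, and define $\hat{\mathcal L}$ likewise from $\hat P$. For a tree $\mathcal S$ with $|\mathcal S|$ rectangular leaves, let $\pi^{\mathcal S}$ and $\hat\pi^{\mathcal S}$ minimize $\mathcal L$ and $\hat{\mathcal L}$ among $[0,1]$-valued functions that are constant on the leaves.

**Corollary 2.** *We have $\sup_{\mathcal T}P(\mathcal T)|\hat m_{\mathcal T}-m_{\mathcal T}|\le4\Delta_n$. Let $\hat{\mathcal S}$ minimize $\hat{\mathcal L}(\hat\pi^{\mathcal S})+b|\mathcal S|$ over a finite family of trees, which may depend on the data. On the event $\{\Delta_n\le b\}$,*
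$$\mathcal L(\hat\pi^{\hat{\mathcal S}})\le\min_{\mathcal S}\{\mathcal L(\pi^{\mathcal S})+2b|\mathcal S|\}.$$

*Proof.* If $\hat P\mathbf 1_{\mathcal T}\le P(\mathcal T)/2$, then $P(\mathcal T)\le2\Delta_n$. Otherwise, use $|\hat P((M-m_{\mathcal T})\mathbf 1_{\mathcal T})|\le2\Delta_n$. For the second claim, $|\hat{\mathcal L}-\mathcal L|\le b|\mathcal S|$ on functions that are constant on the leaves of $\mathcal S$. Hence
$$\mathcal L(\hat\pi^{\hat{\mathcal S}})\le\hat{\mathcal L}(\hat\pi^{\hat{\mathcal S}})+b|\hat{\mathcal S}|\le\hat{\mathcal L}(\pi^{\mathcal S})+b|\mathcal S|\le\mathcal L(\pi^{\mathcal S})+2b|\mathcal S|.\qquad\square$$

The first claim is the counterpart, under informative censoring, of Proposition 1 of Lopez, Milhaud and Thérond (2016). In the second, one may take $b=\hat r_n$ when it is finite.

### 4.2. Reserving in a changing portfolio

The outstanding amount in $\mathcal T$ and its predictor are
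$$\mathcal R(\mathcal T)=\sum_i(1-\delta_i)M_i\mathbf 1_{(T_i,X_i)\in\mathcal T},\qquad\hat{\mathcal R}(\mathcal T)=\sum_i(nW_i-\delta_i)N_i\mathbf 1_{(Y_i,X_i)\in\mathcal T}.$$
Their difference is $n(\hat P-\mathbb P_n)(M\mathbf 1_{\mathcal T})$. By Lemma C1,
$$E\sup_{\mathcal T}|\hat{\mathcal R}(\mathcal T)-\mathcal R(\mathcal T)|\le nE\Delta_n+O(n^{1/2}).\tag{4.1}$$
Let $\mathcal R$ be the total reserve up to age 1, which corresponds to $\mathcal T=(0,1]\times\mathbb R^d$.

**Corollary 3.** *Let the assumptions of Theorem 3 hold with $\tau=1$, and let $M\ge\kappa$ on $\{T\le1\}$ under $\mathbb P$. Suppose that two Wronskians are nonzero: that of the $a_k$ at 1, and that of the $K$ densities of $T$ at 0. Over the laws of $\mathcal N$ with $0\le M\le1$,*
$$\inf_{\tilde{\mathcal R}}\sup E'|\tilde{\mathcal R}-\mathcal R|\ \asymp\ \sup E'|\hat{\mathcal R}-\mathcal R|\ \asymp\ n^{1-1/(2K)}.$$

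*Proof.* The Wronskians give $q=K-1$ and $r\le K-1$. The upper bound follows from (4.1) and Theorem 3. Conversely, $(\tilde{\mathcal R}+\sum_iN_i)/n$ estimates $P'M$ with expected error at most $E'|\tilde{\mathcal R}-\mathcal R|/n+n^{-1/2}$. Apply Theorem 2 with $\psi=M$, and the bound $\rho_n(\bar s)\gtrsim e_n(q)$ from Appendix B.4. The laws used in that lower bound are dominated by $Q$, so they satisfy $0\le M\le1$. □

Unless the estimation error is accounted for, the uncertainty of such a reserve is therefore understated in order of magnitude. The random fluctuations of the claims themselves are only of order $n^{1/2}$.

## Conclusion

When follow-up times are recorded, informative censoring of finite rank can be corrected by one set of weights, with no model for the classes or for their evolution. The cost is set by two quantities: how early the classes differ, and how much the oldest cohorts vary.

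Three questions remain open. Adaptation has been proved around smooth laws only, and for rapidly oscillating laws the bound of Theorem 1 may exceed the minimax risk. The constant in Proposition 1 has not been calibrated for practical use. Finally, the numerical behavior of the weights has not been studied here.

## Appendix A: Main lemma and proof of Theorem 1

In this appendix, $L$ denotes constants depending only on $K,B,A_0,w_0$. We write $V=O_*(b)$ if $(E\|V\|^p)^{1/p}\le L_pb$ for every $p\ge1$, where $L_p$ may also depend on $p$. By the inequalities of Minkowski and Hölder, such bounds can be added and multiplied. Put $\rho=\rho_n(\sigma)$ and $\rho'=\rho_n(s;\tau)$.

Given $C$, the density of $T$ on $(0,1]$ is at most $L$. It follows that
$$E\big[\|h_j\|^2\|u_l\|^2\big]\le L,\qquad E\big[\|h_j\|^2\mathbf 1_{C\in I_j}\big]\le L2^{-j},\qquad E\big[\|u_j\|^2\mathbf 1_{T\in D_j}\big]\le L2^{-j}.\tag{A.1}$$
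Also $\|h_j\|^2$ and $\|u_j\|^2$ are at most $2^{j+1}$, and $2^J\le n^{1/2}<2^{J+1}$. Lemma C1, with the Hilbert-Schmidt norm for operators, then gives for $j,l\le J$
$$\hat\Gamma_{jl}-\Gamma_{jl}=O_*(n^{-1/2}),\qquad\hat y_j-y_j=O_*(2^{-j}\varepsilon_j).\tag{A.2}$$
Note that $n^{-1/2}=2^{-j/2}\varepsilon_j$.

The operators $H_j$ and $U_l$ have norm at most $L$. Since $\Gamma_{11}=H_1U_1^*$, we obtain
$$\|H_1v\|\ge\gamma|v|/L,\qquad\|U_1v\|\ge\gamma|v|/L,\qquad\gamma\le L,\qquad n^{-1/2}\le L\rho.\tag{A.3}$$
The last inequality comes from the term $j=1$ of $\rho$.

**Lemma 2.** *We have $\hat z-z=O_*(\rho/\gamma)$.*

*Proof.* Let $\theta_j=\min(1,\varepsilon_j/\sigma_j)$ and $R_j=(\Gamma_{j1}^*\Gamma_{j1}+\varepsilon_j^2)^{-1}\Gamma_{j1}^*$. Let $\lambda_j$ be the element of the range of $U_1$ such that $U_1^*\lambda_j=\alpha_j$. Then $y_j=\Gamma_{j1}\lambda_j$, and $\|\lambda_j\|\le L2^{-j}/\gamma$ by (A.3).

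If $\sigma_j>0$, the operators $\Gamma_{j1}^*$ and $U_1$ have the same $K$-dimensional range. The projection of $x$ on this range has norm at most $\|\Gamma_{j1}x\|/\sigma_j$. In all cases $|U_1^*x|\le L\|x\|$. Hence
$$|U_1^*x|\le L\,\frac{\theta_j}{\varepsilon_j}\big(\|\Gamma_{j1}x\|+\varepsilon_j\|x\|\big).\tag{A.4}$$
For $j\le J$, decompose
$$\hat\lambda_j-\lambda_j=(\hat\lambda_j-R_j\hat y_j)+R_j(\hat y_j-y_j)+(R_j\Gamma_{j1}\lambda_j-\lambda_j).$$

*First term.* Apply Lemma 3(ii) with $y=\hat y=\hat y_j$. By (A.2), $\eta=O_*(2^{-j/2})$ and
$$\Lambda\le\|\hat y_j-y_j\|+\varepsilon_j\|\lambda_j\|=O_*(2^{-j}\varepsilon_j/\gamma).$$
By (A.4), $U_1^*(\hat\lambda_j-R_j\hat y_j)=O_*(2^{-3j/2}\theta_j/\gamma)$. By Lemma 4, the sum over $j$ is $O_*(\rho/\gamma)$.

*Second term.* The sum over $j$ is $(\mathbb P_n-\mathbb P)\xi$, where $\xi=\sum_{j\le J}R_jh_j\mathbf 1_{C\in I_j}$. The $I_j$ are disjoint, and $\|R_j\|\le\theta_j/\varepsilon_j$ by Lemma 3(i). Using (A.1) and $4^J\le n$, we get
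$$E\|\xi\|^2\le L\sum_j2^{-j}\theta_j^2\varepsilon_j^{-2}\le Ln\rho^2,\qquad\|\xi\|^2\le Ln\max_{j\le J}\theta_j^2\le Ln^2\rho^2.\tag{A.5}$$
By Lemma C1, this sum is $O_*(\rho)$.

*Third term.* By Lemmas 3(i) and 4, the sum of the norms is at most $L\gamma^{-1}\sum_j2^{-j}\theta_j^2\le L\rho/\gamma$.

Since $|\sum_{j>J}\alpha_j|\le Ln^{-1/2}$, we conclude that $U_1^*\hat\lambda-\bar a=O_*(\rho/\gamma)$. Comparing the criterion of Step 1 at $\hat\lambda_j$ and at $\lambda_j$ gives
$$\varepsilon_j\|\hat\lambda_j\|\le\|\hat y_j-\hat\Gamma_{j1}\lambda_j\|+\varepsilon_j\|\lambda_j\|=O_*(2^{-j}\varepsilon_j/\gamma),$$
so $\hat\lambda=O_*(1/\gamma)$. The lemma follows from
$$\hat z-z=H_1(U_1^*\hat\lambda-\bar a)+(\hat\Gamma_{11}-\Gamma_{11})\hat\lambda.\qquad\square$$

*Proof of Theorem 1.* Unless stated otherwise, sums run over the $j\le J$ with $t_{j-1}<\tau$. Let $\vartheta_j=\min(1,\varepsilon_j/s_j)$ and $\mu_j=(\Gamma_{1j}^*\Gamma_{1j}+\varepsilon_j^2)^{-1}\Gamma_{1j}^*z$.

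We have $\|z\|\le L$. If $s_j>0$, the range of $\Gamma_{1j}$ equals that of $H_1$, and so contains $z$. Thus Lemma 3(i) gives, in all cases,
$$\varepsilon_j\|\mu_j\|\le L\vartheta_j,\qquad\|z-\Gamma_{1j}\mu_j\|\le L\vartheta_j^2.\tag{A.6}$$
Put $w_j=\hat\mu_j-\mu_j$. Apply Lemma 3(ii), in which $\Lambda\le L\vartheta_j$ and $\eta=O_*(2^{-j/2})$. With Lemma 2, this gives
$$\|\Gamma_{1j}w_j\|+\varepsilon_j\|w_j\|=O_*(\rho/\gamma+2^{-j/2}\vartheta_j).\tag{A.7}$$

For $\psi\in\Psi$, let $\beta_j=(P_k[\psi\mathbf 1_{T\in D_j}])_{k\le K}$ and $b_j=(\mathbb P_n-\mathbb P)(u_j\psi\mathbf 1_{T\in D_j})$. Then
$$|\beta_j|\le L2^{-j},\qquad E[u_j\psi\mathbf 1_{T\in D_j}]=U_j\beta_j,\qquad P\psi=\sum_{j\ge1}\bar a\cdot\beta_j.$$
By (2.1),
$$\hat P\psi-P\psi=\sum_j\langle\mu_j,b_j\rangle+\sum_j\langle w_j,b_j\rangle+\sum_j(U_j^*\hat\mu_j-\bar a)\cdot\beta_j-\sum_{j>J}\bar a\cdot\beta_j.$$
We bound the four sums uniformly in $\psi$.

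The first is $(\mathbb P_n-\mathbb P)(\xi\psi)$ with $\xi=\sum_j\langle\mu_j,u_j\rangle\mathbf 1_{T\in D_j}$. By (A.1) and (A.6), this $\xi$ satisfies (A.5) with $\vartheta_j$ and $\rho'$ in place of $\theta_j$ and $\rho$. Lemma C1 gives $O_*(\rho')$.

For the second, evaluate $b_j\in L^2[0,1]$ at a fixed point. This gives a real empirical process with envelope $2^{j/2}\mathbf 1_{C\ge t_j,\,T\in D_j}$. By Lemma C1, its supremum over $\Psi$ is $O_*(2^{-j}\varepsilon_j)$. Integrating over the point and using Jensen's inequality, we get $\sup_\psi\|b_j\|=O_*(2^{-j}\varepsilon_j)$. By (A.7) and Lemma 4, the second sum is $O_*(\rho/\gamma+\rho')$.

For the third, (A.3), (A.6) and (A.7) give
$$|U_j^*\hat\mu_j-\bar a|\le\frac L\gamma\|\Gamma_{1j}\hat\mu_j-z\|=O_*\Big(\frac{\vartheta_j^2+\rho/\gamma+2^{-j/2}\vartheta_j}\gamma\Big).$$
By Lemma 4, the third sum is $O_*(\rho/\gamma^2+\rho'/\gamma)$.

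The fourth is at most $Ln^{-1/2}\le L\rho$. Since $\gamma\le L$, the theorem follows. □

## Appendix B: Technical lemmas and remaining proofs

### B.1. Ridge regression and summation over scales

**Lemma 3.** *Let $\Gamma$ be an operator of rank at most $K$ between Hilbert spaces, with $\mathrm{sv}_K(\Gamma)\ge\varsigma\ge0$. For $\varepsilon>0$, put $R=(\Gamma^*\Gamma+\varepsilon^2)^{-1}\Gamma^*$ and $\theta=\min(1,\varepsilon/\varsigma)$.*

*(i) We have $\|R\|\le\theta/\varepsilon$. Moreover, $\|x-R\Gamma x\|\le\theta^2\|x\|$ on the range of $\Gamma^*$, and $\|y-\Gamma Ry\|\le\theta^2\|y\|$ on the range of $\Gamma$. If $\varsigma=0$, these two bounds hold for all $x$ and $y$.*

*(ii) Let $\hat x$ minimize $\|\hat y-\hat\Gamma x\|^2+\varepsilon^2\|x\|^2$. Put $\eta=\|\hat\Gamma-\Gamma\|/\varepsilon$ and $\Lambda^2=\min_x\{\|y-\Gamma x\|^2+\varepsilon^2\|x\|^2\}$. Then $w=\hat x-Ry$ satisfies*
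$$\|\Gamma w\|+\varepsilon\|w\|\le(2+\eta)(\|\hat y-y\|+2\eta\Lambda).$$

*Proof.* Every nonzero singular value $s$ of $\Gamma$ is at least $\varsigma$. So $s/(s^2+\varepsilon^2)\le\theta/\varepsilon$ and $\varepsilon^2/(s^2+\varepsilon^2)\le\theta^2$. Also $I-R\Gamma$ and $I-\Gamma R$ are contractions. This proves (i).

For (ii), let $x_0=Ry$, $e=y-\Gamma x_0$ and $\Xi=\hat\Gamma-\Gamma$. Then $\varepsilon^2x_0=\Gamma^*e$, and both $\|e\|$ and $\varepsilon\|x_0\|$ are at most $\Lambda$. The normal equation for $\hat x$ gives
$$(\hat\Gamma^*\hat\Gamma+\varepsilon^2)w=\hat\Gamma^*(\hat y-y-\Xi x_0)+\Xi^*e.$$
Take the inner product with $w$, and put $S^2=\|\hat\Gamma w\|^2+\varepsilon^2\|w\|^2$. We get $S^2\le S(\|\hat y-y\|+2\eta\Lambda)$. Finally, $\|\Gamma w\|+\varepsilon\|w\|\le(2+\eta)S$. □

**Lemma 4.** *Let $x$ be nonincreasing and $\theta_j=\min(1,\varepsilon_j/x_j)$. With sums over $\{j:t_{j-1}<\tau\}$,*
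$$\sum2^{-3j/2}\theta_j\le\rho_n(x;\tau),\qquad\sum2^{-j}\theta_j^2\le4\rho_n(x;\tau).$$

*Proof.* The first bound is the Cauchy-Schwarz inequality. For the second, note that $\theta_{j+1}^2\ge\min(1,2\theta_j^2)$. The terms with $\theta_j=1$ sum to at most twice the first of them, hence to at most $2\rho_n(x;\tau)$. Over the other indices $\sum\theta_j^2\le2$, so these contribute at most $\sqrt2\,\rho_n(x;\tau)$ by the Cauchy-Schwarz inequality. □

### B.2. Proof of Proposition 1

The bound (A.2) does not require $\gamma>0$. It gives
$$V=\sum_{j\le J}\frac{\|\hat\Gamma_{j1}-\Gamma_{j1}\|+\|\hat\Gamma_{1j}-\Gamma_{1j}\|}{\varepsilon_j}=O_*(1).$$
Singular values are 1-Lipschitz and $\varepsilon_j$ increases. So $|\hat\sigma_j-\sigma_j|$ and $|\hat s_j-s_j|$ are at most $V\varepsilon_j$ for $j\le J$.

The quantity $\min(1,\varepsilon/x)$ lies between $\varepsilon/(x+\varepsilon)$ and twice this value. Its true and estimated versions are therefore within a factor $2(1+V)$ for $j\le J$. For $j>J$ the estimated version is the larger one, and these indices contribute at most $Ln^{-1/2}\le L\rho_n(\sigma)$. Hence $\rho_n(\hat\sigma)+\rho_n(\hat s;\tau)$ and $\rho_n(\sigma)+\rho_n(s;\tau)$ are within a factor $L(1+V)$.

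Choose a constant $v_\alpha$ such that $V\le v_\alpha$ with probability at least $1-\alpha/2$. On this event, $\hat\gamma>2v_\alpha\varepsilon_1$ implies $\gamma\ge\hat\gamma/2>0$. For $L_\alpha$ large, the coverage follows from Theorem 1 and Markov's inequality at level $\alpha/2$. The last claim holds because $\hat\gamma\to\gamma$ in probability. □

### B.3. Proof of Theorem 2

We use the two-point method (Tsybakov (2009), Chapter 2). Suppose that the laws of one observation under two hypotheses have $\chi^2$ divergence at most $1/(2n)$. By Pinsker's inequality, the laws of the samples are then within $1/2$ in total variation. So under one of the hypotheses, any estimator has expected error at least a quarter of the distance between the two targets.

For $\bar x=\bar\sigma$ or $\bar x=\bar s$, put $\theta_j=\min(1,\varepsilon_j/\bar x_j)$ and
$$\zeta_j=\pm\,\eta\,2^{-j}\theta_j^2/\rho_n(\bar x),$$
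where $\eta\le\kappa$ is a small constant and the signs are chosen below. Then
$$|\zeta_j|\le\eta,\qquad n\sum_j2^{-j}\zeta_j^2\bar x_j^2\le\eta^2,\qquad\sum_j2^{-j}|\zeta_j|=\eta\,\rho_n(\bar x).\tag{B.1}$$
If $b_1,\dots,b_K$ is a fixed basis of $\mathbb R^K$, then $\sum_l|v\cdot b_l|\gtrsim|v|$. So for any unit vectors $v_j$ there is an index $l$ with
$$\sum_j2^{-j}|\zeta_j|\,|v_j\cdot b_l|\gtrsim\eta\,\rho_n(\bar x).\tag{B.2}$$

*A lower bound from the young cohorts.* We first find unit vectors $v_j$, with coordinates summing to zero, such that $\|v_j\cdot f^{[j]}\|_{L^2(Q)}\lesssim\bar\sigma_j$. If $\bar\sigma_j>1/2$, any such unit vector will do. Otherwise, take a unit eigenvector $v$ of $\mathbf F_j$ for the eigenvalue $\bar\sigma_j^2$. It satisfies $|\sum_kv_k|=|Q(v\cdot f^{[j]})|\le\bar\sigma_j$. Subtract $\sum_kv_k$ from its first coordinate, and normalize.

Define $\mathbb P'$ by replacing $a$ with $a+\zeta_jv_j$ on $I_{j+1}$, for all $j\ge1$. The new coefficients are probability vectors and are unchanged on $[1/2,1)$, so $\mathbb P'\in\mathcal N$.

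Under $\mathbb P$ and given $C=c$, the observation has density $Q[a(c)\cdot f\mid\mathcal F_c]\ge\kappa$. On $I_{j+1}$ we have $\mathcal F_c\subset\mathcal F_{2^{-j}}$. By Jensen's inequality and (B.1),
$$\chi^2\lesssim\sum_j2^{-j}\zeta_j^2\bar\sigma_j^2\le\eta^2/n,$$
so $\chi^2\le1/(2n)$ for small $\eta$.

By Assumption 3, there are $\psi_1,\dots,\psi_K\in\Psi_\tau$ such that the vectors $b_l=(P_k\psi_l)_k$ form a basis. We have
$$P'\psi_l-P\psi_l=\sum_j\mathbb P(C\in I_{j+1})\,\zeta_j\,v_j\cdot b_l.$$
Choose $l$ by (B.2), and the signs so that all terms are nonnegative. Since $g\ge\kappa$, this proves $\mathfrak M_n\gtrsim\rho_n(\bar\sigma)$.

*A lower bound from the long durations.* Let $v_j$ now be a unit eigenvector of $\mathbf A(t_j)$ for the eigenvalue $\bar s_j^2$. For $l\le K$, let $a^{[l]}$ equal $a$ on $[1/2,1)$, and the $l$-th coordinate vector on $(0,1/2)$. The vectors $b_l=E[a^{[l]}(C)]$ form a basis, since their determinant is $\mathbb P(C<1/2)^{K-1}$. Choose $l$ by (B.2).

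Both hypotheses use $g$ and $a^{[l]}$. The first uses the densities $f$, and the second uses
$$\tilde f=f+\sum_j\zeta_j\varphi_j\,v_j,\qquad\varphi_j=\mathbf 1_{T\in D_{j+1}}-2^{-j-1}\mathbf 1_{T=\infty}.$$
We have $\sum_j|\varphi_j|\le1$, and $Q[\varphi_j\mid\mathcal F_c]=0$ for $c\le t_j$. So the $\tilde f_k$ are densities with $0\le\tilde f_k\le2f_k$, and they define the same measures as the $f_k$ on $\mathcal F_{1/2}$. Both hypotheses thus belong to $\mathcal N$.

For bounded real numbers $c_j$, the Cauchy-Schwarz inequality gives $Q(\sum c_j\varphi_j)^2\le\sum2^{-j}c_j^2$. Apply this, given $C$, with $c_j=\zeta_j\,(v_j\cdot a(C))\,\mathbf 1_{C>t_j}$. With Jensen's inequality we get
$$\chi^2\le\kappa^{-1}\sum_j2^{-j}\zeta_j^2\bar s_j^2\le\eta^2/(\kappa n).$$

For $\psi$ as in the statement, $Q(\psi\varphi_j)\ge\kappa2^{-j-2}$. The two targets differ by $\sum_j\zeta_j(v_j\cdot b_l)Q(\psi\varphi_j)$. For suitable signs, this is at least of order $\rho_n(\bar s)$. Taking $\psi=\mathbf 1_{T\le1}$ gives $\mathfrak M_n\gtrsim\rho_n(\bar s)$ when $\tau=1$.

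*Failure of identification.* If Assumption 2 fails, some $\bar\sigma_j$ or $\bar s_j$ is zero. In the corresponding construction, take $\zeta_j=\eta$ for this index and zero for all others. Choose $l$ with $v_j\cdot b_l\ne0$. Then $\chi^2=0$ and the two marginals differ.

*The upper bound.* Run the algorithm with the $\mathbb R^K$-valued variables
$$h_j=\mathbf F_j^{-1/2}f^{[j]},\qquad u_j=\mathbf A(t_j)^{-1/2}a(C)\mathbf 1_{C>t_j}.$$
Under every law in $\mathcal N$ we then have $\Gamma_{jl}=\mathbf F_j^{1/2}\mathbf A(t_l)^{1/2}$. Use this known value in place of $\hat\Gamma_{jl}$. The singular values satisfy $\sigma_j\ge\bar s_1\bar\sigma_j$ and $s_j\ge\bar\sigma_1\bar s_j$.

Let $\mathbb P'\in\mathcal N$ have components $P'_k$. On $\mathcal F_{1/2}$, its conditional laws given $C=c\ge1/2$ are those of $\mathbb P$, for almost every $c$. By Assumption 2, these span the $K$-dimensional space generated by the $P_k$. So the restrictions of the $P_k'$ to $\mathcal F_{1/2}$ lie in this space. Being probability measures, they have bounded coordinates in it, and hence densities with respect to $Q$ that are bounded uniformly over $\mathcal N$.

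It follows that $P_k'\|h_j\|^2\lesssim1$, while $E'\|u_j\|^2=K$. The last two bounds of (A.1), the bounds on $\|H_j\|$ and $\|U_j\|$, and (A.3) therefore hold uniformly on $\mathcal N$.

We now repeat Appendix A with $\eta=0$. In Lemma 2 the first term vanishes, and $E'\|\hat z-z\|^2\lesssim\rho_n(\sigma)^2$ needs only the variance bound in (A.5). The left side of (A.7) is at most $2\|\hat z-z\|$. The empirical processes are bounded in $L^2$ by Lemma C1 with $p=2$, applied to each coordinate. The products $\langle w_j,b_j\rangle$ are then bounded in $L^1$ by the Cauchy-Schwarz inequality. Hence
$$\mathfrak M_n\lesssim\rho_n(\bar\sigma)+\rho_n(\bar s;\tau).$$
If $\tau<1$, then $\rho_n(\bar s;\tau)\lesssim n^{-1/2}\lesssim\rho_n(\bar\sigma)$. □

### B.4. Proof of Theorem 3

For $x_j=2^{-j(r+1/2)}$, we have
$$\rho_n(x)^2=\sum_j\min(4^{-j},4^{jr}/n)\asymp e_n(r)^2.$$
By Lemma 1 and Theorems 1 and 2, it is therefore enough to prove
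$$\bar\sigma_j\lesssim2^{-j(r+1/2)}\lesssim\sigma_j,\qquad\bar s_j\lesssim2^{-j(q+1/2)}\lesssim s_j.$$
Put $\epsilon=2^{-j}$.

*Upper bounds on $\bar s_j$ and $\bar\sigma_j$.* By minimality of $q$, some unit vector $v$ is orthogonal to $a^{(i)}(1)$ for all $i<q$. Taylor's formula gives $v^\top\mathbf A(t_j)v\lesssim\epsilon^{2q+1}$.

The bound on $\bar\sigma_j$ is trivial if $r=-1/2$. Otherwise, some unit vector $v$ satisfies $v\cdot f^X=0$ and $v\cdot f^{(i)}(0)=0$ for $i<r$. Then $Q[(v\cdot f)^2\mathbf 1_{T\le\epsilon}]\lesssim\epsilon^{2r+1}$. On $\{T\le\epsilon\}$ we have $f^{[j]}=f$. On $\{T>\epsilon\}$,
$$v\cdot f^{[j]}=-\,Q[(v\cdot f)\mathbf 1_{T\le\epsilon}\mid X]\,/\,Q(T>\epsilon).$$
Since $Q(T>\epsilon)\ge1/2$, it follows that $v^\top\mathbf F_jv\lesssim\epsilon^{2r+1}$.

*Lower bounds on $s_j$ and $\sigma_j$.* Let $b$ be a Hilbert-valued function that is smooth near 0, and let $k\ge0$ be an integer. The functions $\int_0^1\iota(t)t^i\,dt$, $0\le i\le k$, are linearly independent in $L^2[0,1]$. Taylor's formula then gives, with $c_k>0$,
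$$\Big\|\int_0^1\iota(t)\otimes b(\epsilon t)\,dt\Big\|\ge c_k\,\epsilon^k\sum_{i\le k}\|b^{(i)}(0)\|-O(\epsilon^{k+1}).\tag{B.3}$$

The vector $U_jv$ is $\epsilon^{1/2}$ times this integral, for $b(t)=g(1-t)\,v\cdot a(1-t)$. Since $g(1)>0$, the sum in (B.3) with $k=q$ is a norm in $v$. The remainder is uniform over unit vectors. So $\|U_jv\|\gtrsim\epsilon^{q+1/2}|v|$ for large $j$.

The second component of $H_jv$ is $\epsilon^{1/2}$ times the same integral, for $b(t)=\frac12\int\Phi\,(v\cdot f(t))\,d\nu$. The map $\varphi\mapsto\int\Phi\varphi\,d\nu$ is bounded and injective on $L^2(\nu)$. The first component of $H_jv$ does not depend on $j$, and vanishes only if $v\cdot f^X=0$. If $r\ge0$, its norm plus the sum in (B.3) with $k=r$ is therefore a norm in $v$. Hence $\|H_jv\|\gtrsim\epsilon^{r+1/2}|v|$ for large $j$. If $r=-1/2$, the first component alone gives this bound.

By Lemma 1, injectivity for large $j$ implies injectivity for all $j$. So both bounds extend to all $j$. We conclude with $\mathrm{sv}_K(H_jU_l^*)\ge\mathrm{sv}_K(H_j)\,\mathrm{sv}_K(U_l)$. □

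## Appendix C: Moment inequality

We use two classical facts, both of the form
$$(ES^p)^{1/p}\le L_p\,n^{-1/2}\big(E(\mathbb P_n\|\xi\|^2)^{p/2}\big)^{1/p},\qquad p\ge1.\tag{C.1}$$

- For $\xi$ with values in a separable Hilbert space, (C.1) holds with $S=\|(\mathbb P_n-\mathbb P)\xi\|$. This follows from symmetrization and the Kahane-Khintchine inequality (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.7).
- For real $\xi$ and admissible $\Psi$, it holds with $S=\sup_{\psi\in\Psi}|(\mathbb P_n-\mathbb P)(\xi\psi)|$, and $L_p$ then depends also on $A_0$ and $w_0$. This is Theorem 2.14.1 of van der Vaart and Wellner (1996). Indeed, relative to the envelope $|\xi|$, the class $\xi\Psi$ has the same uniform covering bound as $\Psi$.

**Lemma C1.** *In both cases, if $E\|\xi\|^2\le v^2$, then $ES^2\le Lv^2/n$. If also $\|\xi\|\le vn^{1/2}$, then $S=O_*(vn^{-1/2})$.*

*Proof.* The first claim is (C.1) with $p=2$. For the second, $\mathbb P_n\|\xi\|^2/v^2$ is a sum of independent $[0,1]$-valued variables with total mean at most 1. Its exponential therefore has mean at most $\exp(e-1)$, and all its moments are bounded. □
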